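\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\MaxQP}{\textnormal{\textsc{MaxQP}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\Large\bf A Square-Root Threshold for Integrality Gaps\\ of Sparse Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\MaxQP{} asks for a vector $x\in\{-1,1\}^n$ maximizing $x^TAx$. The worst integrality gap of its semidefinite relaxation, over all matrices supported on a graph $G$, is the Grothendieck constant $K(G)$. Alon, Makarychev, Makarychev, and Naor [STOC'05] proved that $K(G)=O(\lg\theta)$, where $\theta$ is the Lov\'asz number of the complement of $G$, and asked what lower bound follows from $\theta$. It was recently shown that $\theta$ alone does not force a large gap.

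We show that $\theta$ does force a large gap once it is measured against the sparsity of $G$, and we find the exponent at which this begins. We prove that:
\begin{itemize}
\item Every $d$-degenerate graph with $K(G)\le K$ has $\theta\le 2^{O(K^2)}d^{1/2-\Omega(1/K^2)}$. Thus $\theta\ge d^{1/2-o(1)}$ forces an unbounded gap as $d\to\infty$.
\item The exponent $1/2$ is optimal: there are graphs of maximum degree $d$ with $\theta\ge d^{1/2-\eps}$ and $K(G)=O(1/\eps)$.
\item In terms of the number of vertices the threshold exponent is zero: for fixed $\alpha>0$, if $\theta\ge n^{\alpha}$, then $K(G)\ge(\lg n)^{\Omega(\alpha)}$.
\item For every graph $G$, the join of two copies of $G$ has gap $\Theta(\lg\theta)$.
\end{itemize}
\end{abstract}

\section{Introduction}

An instance of \MaxQP{}~\cite{CW} is a real symmetric $n\times n$ matrix $A$ with zero diagonal. Its optimum and the value of its semidefinite relaxation are
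\[
\opt(A)=\max_{x_i\in\{-1,1\}}\sum_{i,j}a_{ij}x_ix_j,
\qquad
\sdp(A)=\max_{\|u_i\|=1}\sum_{i,j}a_{ij}\ip{u_i}{u_j}.
\]
The problem captures maximum cuts, correlation clustering with two clusters, and ground states of Ising spin glasses. In each case the pairs that may interact form a graph $G=(V,E)$, which is often sparse. We say that $A$ is an \emph{instance on $G$} if $a_{ij}=0$ whenever $\{i,j\}\notin E$. The \emph{Grothendieck constant} $K(G)$ is the least $K$ such that $\sdp(A)\le K\cdot\opt(A)$ for all instances on $G$.

Hermelin, Kellerhals, Niedermeier, and Pugatch~\cite{HKNP} gave fast combinatorial algorithms for sparse instances. Their ratios are $1/(2\Delta)$ for maximum degree $\Delta$ and, with unit weights, $1/(2d)$ for degeneracy $d$. Their benchmark is the semidefinite relaxation. We study this benchmark as $d$ grows, and ask when its gap can stay bounded.

\subsection{Integrality gaps}

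Grothendieck's inequality says that $K(G)$ is bounded on bipartite graphs, and Alon and Naor~\cite{AN} turned it into an approximation algorithm. For arbitrary graphs, Charikar and Wirth~\cite{CW} gave a rounding that loses a factor of $O(\lg n)$. Alon, Makarychev, Makarychev, and Naor unified the two results. Throughout, $\theta(G)$ denotes the Lov\'asz number of the \emph{complement} of $G$. It lies between the clique number $\omega(G)$ and the chromatic number, so $\theta(G)\le d+1$ for $d$-degenerate graphs.

\begin{theorem}[\cite{AMMN}]\label{thm:ammn}
$\Omega(\lg\omega(G))\le K(G)\le O(\lg\theta(G))$.
\end{theorem}

The same authors asked which lower bound on $K(G)$ follows from $\theta(G)$; see also Khot and Naor~\cite[Section~3]{KN}. Alon and Berger~\cite{AB} showed that the upper bound has the right order for random graphs, and for regular graphs all of whose nontrivial eigenvalues are small in absolute value. Two recent preprints show that it is not tight in general. The first~\cite{Quant} gives triangle-free graphs with $\theta(G)\to\infty$ and $K(G)=O(\lg^{0.99}\theta(G))$. The second rules out every lower bound that tends to infinity with $\theta(G)$.

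\begin{theorem}[\cite{Envelope}]\label{thm:envelope}
The least asymptotic value of $K(G)$ as $\theta(G)\to\infty$ is the classical real Grothendieck constant.
\end{theorem}

\subsection{Our results}

By Theorem~\ref{thm:envelope}, a growing lower bound must involve something besides $\theta(G)$. We show that the degeneracy or the number of vertices suffices. No regularity, expansion, or clique is assumed.

\subsubsection{Graphs of given degeneracy}

Our main result consists of the following two theorems.

\begin{theorem}\label{thm:lower}
If $G$ is $d$-degenerate and $K(G)\le K$, then
\[
\theta(G)\le 2^{38K^2}\cdot d^{\,1/2-1/(110K^2)}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $K\ge 50$ and $\Delta\ge1$ there is a graph $G$ of maximum degree at most $\Delta$ with
\[
K(G)\le K\qquad\text{and}\qquad \theta(G)\ge\tfrac1{49}\,\Delta^{1/2-24/K}.
\]
\end{theorem}

Together they place the threshold at exponent $1/2$, both for degeneracy and for maximum degree. They also show that the least possible gap grows polynomially in the inverse distance to the threshold.

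\begin{corollary}\label{cor:threshold}
Let $0<\eps<1/2$.
\begin{itemize}
\item For all large $d$, some graph of maximum degree at most $d$ has $\theta(G)\ge d^{1/2-\eps}$ and $K(G)\le 25/\eps$.
\item Every $d$-degenerate graph with $\theta(G)\ge d^{1/2-\eps}$ has $K(G)=\Omega(\min\{\eps^{-1/2},(\lg d)^{1/4}\})$.
\item Every $d$-degenerate graph with $\theta(G)\ge d^{1/2+\eps}$ has $K(G)=\Omega(\sqrt{\eps\lg d})$.
\end{itemize}
\end{corollary}

That a bounded gap is compatible with unbounded $\theta$ is due to~\cite{Envelope}, with a better constant than ours. The contribution of Theorem~\ref{thm:upper} is the degree bound, and its proof does not use~\cite{Envelope}. It shows that the upper bound of Theorem~\ref{thm:ammn} can be off by a factor of $\Omega(\lg\Delta)$, which is the largest possible order.

\subsubsection{Graphs of given order}

The graphs of Theorem~\ref{thm:upper} have far more than $\Delta$ vertices. Our next result shows that this is unavoidable.

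\begin{theorem}\label{thm:order}
There is an absolute constant $C$ such that every $n$-vertex graph $G$ satisfies
\[
\lg\theta(G)\cdot\lg\lg\theta(G)\le C\cdot\lg(2K(G))\cdot\lg n.
\]
\end{theorem}

Thus a bounded gap implies $\theta(G)\le n^{O(1/\lg\lg n)}$. For fixed $\alpha>0$ and large $n$, the bound $\theta(G)\ge n^\alpha$ implies $K(G)\ge(\lg n)^{\Omega(\alpha)}$.

\subsubsection{Joins}

Let $G\vee G$ consist of two disjoint copies of $G$ and all edges between them. This operation at most doubles $\theta$, and after it the upper bound of Theorem~\ref{thm:ammn} is always tight.

\begin{theorem}\label{thm:join}
$K(G\vee G)=\Theta(\lg\theta(G))$ for every graph $G$.
\end{theorem}

\section{Preliminaries}

The graph $G=(V,E)$ always has $n$ vertices and at least one edge, so $K(G)\ge1$ and $\theta(G)\ge2$. Logarithms written $\lg$ have base two. A graph is \emph{$d$-degenerate} if all its subgraphs have minimum degree at most $d$. Its edges can then be oriented with out-degrees at most $d$. For matrices, $\ip BC=\sum b_{ij}c_{ij}$, $\|B\|_1=\sum|b_{ij}|$, and $\|B\|_F=\ip BB^{1/2}$. We write $B\circ C$ for the entrywise product, $B^{\circ m}$ for the entrywise power, and $J$ for the all-ones matrix.

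A matrix $B$ is \emph{admissible} if it is positive semidefinite and $b_{ij}=0$ for all distinct nonadjacent $i,j$. By Lov\'asz~\cite{Lovasz},
\[
\theta(G)=\max\{\ip BJ: B\text{ admissible},\ \tr B=1\},
\]
and we call a maximizer \emph{optimal}. Dually, there are unit vectors, one per vertex, with inner product exactly $-1/(\theta(G)-1)$ on every edge~\cite{KMS}.

Let $\eta=(\eta_i)_{i\in V}$ be a family of vectors in a real Hilbert space. A vector in $\R^V$ is such a family, and so is a random vector, with inner product $\E\,\eta_i\eta_j$. For positive semidefinite $B$, the formula
\[
\|\eta\|_B^2=\sum_{i,j}b_{ij}\ip{\eta_i}{\eta_j}
\]
defines a seminorm, and $|\sum b_{ij}\ip{\alpha_i}{\eta_j}|\le\|\alpha\|_B\|\eta\|_B$. If $B$ is admissible and $\Gamma$ is positive semidefinite, then $B\circ\Gamma$ is admissible. Hence, if $B$ is admissible and $\eta$ vanishes outside $S\subseteq V$, then
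\begin{equation}\label{eq:theta}
\|\eta\|_B^2\le\theta(G[S])\cdot\sum_{i\in S}b_{ii}\|\eta_i\|^2 .
\end{equation}
We call $\eta$ \emph{$\rho$-negligible} if $\|\eta\|_B\le\rho\sqrt{\tr B}$ for every admissible $B$. The sum of a $\rho$-negligible and a $\rho'$-negligible family is $(\rho+\rho')$-negligible.

\subsection{Useful observations}

We first recall the dual description of $K(G)$ from~\cite{AMMN}.

\begin{lemma}\label{lem:dual}
Let $K\ge K(G)$. For all unit vectors $(u_i)_{i\in V}$ there is a random $x\in\{-1,1\}^V$ with $\E\,x_ix_j=\ip{u_i}{u_j}/K$ on every edge.
\end{lemma}
\begin{proof}
The attainable vectors $(\E\,x_ix_j)_{\{i,j\}\in E}$ form a polytope. If the desired vector were outside it, a separating hyperplane would give an instance with $\sdp(A)/K>\opt(A)$.
\end{proof}

Lemma~\ref{lem:dual} rounds one vector per vertex. The next lemma lets every vertex round a whole list of vectors, up to a negligible error. It is a statement of dense model type (compare~\cite{RTTV}), and its proof uses the usual sampling estimate for zonotopes (compare~\cite{Tal}).

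\begin{lemma}\label{lem:transfer}
Let $K\ge K(G)$ and let $u_1,\dots,u_t$ be unit vectors. There are jointly distributed random vectors $f^1,\dots,f^t\in\R^V$ and $y^1,\dots,y^t\in[-1,1]^V$ such that:
\begin{enumerate}
\item[(a)] $\E f^a_if^b_j=\ip{u_a}{u_b}/K$ on every edge, $\E(f_i^a)^2=t$, and $f^a_if^b_i=0$ for $a\ne b$.
\item[(b)] $\E\ip q{f^a-y^a}^2\le16t\|q\|^2$ for all $q\in\R^V$. In particular, $f^a-y^a$ is $4\sqrt t$-negligible.
\item[(c)] If $\sum_a\lambda_au_a=0$, then $\sum_a\lambda_af^a$ is $(\sqrt t\,\|\lambda\|_2)$-negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each vertex $i$ an independent uniform type $\tau_i\in\{1,\dots,t\}$. Given the types, let $x$ be as in Lemma~\ref{lem:dual} for the vectors $u_{\tau_i}$. Put $f_i^a=tx_i$ if $\tau_i=a$, and $f^a_i=0$ otherwise. This gives (a). For $h=\sum\lambda_af^a$ as in (c), part (a) gives $\E h_ih_j=0$ on edges and $\E h_i^2=t\|\lambda\|_2^2$, which proves (c).

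For (b), fix $a$ and write $f^a_i=\xi_ix_i$. The $\xi_i$ are independent and nonnegative, with $\E\xi_i=1$ and $\E\xi_i^2=t$. Let $B$ be any positive semidefinite matrix of trace one, and write $b_{ij}=\ip{w_i}{w_j}$. The convex set $\{\sum y_iw_i:y\in[-1,1]^V\}$ has support function $z\mapsto\sum|\ip{w_i}z|$. Hence
\[
\min_{y\in[-1,1]^V}\|f^a-y\|_B
=\max_{\|z\|\le1}\sum_i\bigl(\xi_ix_i\ip{w_i}z-|\ip{w_i}z|\bigr)
\le\max_{\|z\|\le1}\Bigl|\sum_i(\xi_i-1)|\ip{w_i}z|\Bigr|=:\Phi .
\]
Let $\epsilon_i$ be independent uniform signs. The contraction principle~\cite[Theorem~4.12]{LT} gives $\E\sup_{r\in T}(\sum\epsilon_i|r_i|)^2\le4\,\E\sup_{r\in T}(\sum\epsilon_ir_i)^2$ for every bounded $T\subseteq\R^V$. Symmetrizing and then applying it, we get
\[
\E\Phi^2\le4\,\E\max_{\|z\|\le1}\Bigl(\sum_i\epsilon_i\xi_i|\ip{w_i}z|\Bigr)^2\le16\,\E\Bigl\|\sum_i\epsilon_i\xi_iw_i\Bigr\|^2=16t .
\]
So for each $B$ some function $y=y(\tau,x)\in[-1,1]^V$ has $\E\|f^a-y\|_B^2\le16t$. This expectation is convex in $y$ and linear in $B$, and both range over compact convex sets. By the minimax theorem, a single $y^a$ works for all $B$.
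\end{proof}

\section{Lower Bounds Based on Bounded Kernels}

This section contains the proofs of Theorems~\ref{thm:lower}, \ref{thm:order}, and~\ref{thm:join}. A small gap yields a positive semidefinite matrix $X$ that acts like the constant $1/K$ on the edges, and that has uniformly small entries once a negligible part is removed. We play these two properties against each other.

\subsection{The Kernel}

\begin{lemma}\label{lem:kernel}
Let $K\ge K(G)$, let $D\ge1$ be an integer, and let $t=2^D+D$. There is a positive semidefinite matrix $X$ with diagonal entries at most $1$ such that:
\begin{enumerate}
\item[(i)] $\ip BX\ge\ip BJ/(2K)$ for every admissible $B$ with $\ip BJ\ge256Kt\cdot\tr B$.
\item[(ii)] The edges with $X_{ij}<1/(2K)$ can be oriented with out-degrees at most $512K^2t^2$.
\item[(iii)] There are families $\alpha,\beta,\eta$, where $\eta$ is $10t$-negligible, such that for all $i,j\in V$,
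\[
X_{ij}=\ip{\alpha_i}{\beta_j}+\ip{\alpha_i}{\eta_j},\qquad
\|\alpha_i\|\le1,\qquad\|\beta_j\|\le\sqrt t,\qquad|\ip{\alpha_i}{\beta_j}|\le1/\sqrt D .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:transfer} to the standard basis vectors of $\R^D$, indexed by $a\in\{1,\dots,D\}$, together with the vectors $\sigma/\sqrt D$, indexed by $\sigma\in\{-1,1\}^D$. Define $X_{ij}=\frac1D\sum_a\E\,y_i^ay_j^a$.

(i) Lemma~\ref{lem:transfer}(a) gives $\|f^a\|_B^2\ge\ip BJ/K$. Thus
\[
\|y^a\|_B\ge\sqrt{\ip BJ/K}-4\sqrt{t\tr B}\ge\tfrac34\sqrt{\ip BJ/K}.
\]
Square and average over $a$.

(ii) On an edge $\{i,j\}$ we have $1/K-X_{ij}=r_{ij}+r'_{ji}$, where
\[
r_{ij}=\frac1D\sum_a\E f_i^a(f_j^a-y_j^a),\qquad r'_{ji}=\frac1D\sum_a\E\,y_j^a(f_i^a-y_i^a).
\]
For a random scalar $\varphi$, Lemma~\ref{lem:transfer}(b) and the Cauchy--Schwarz inequality give $\|\E\,\varphi(f^a-y^a)\|^2\le16t\,\E\varphi^2$. Hence $\sum_jr_{ij}^2\le16t^2$ for each $i$, and $\sum_i(r'_{ji})^2\le16t$ for each $j$. If $X_{ij}<1/(2K)$, then $r_{ij}$ or $r'_{ji}$ exceeds $1/(4K)$. Direct the edge away from $i$ in the first case, and away from $j$ otherwise. Each out-degree is at most $16K^2(16t^2+16t)\le512K^2t^2$.

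(iii) Let $\pi_i(\sigma)=\prod_a(1+\sigma_ay_i^a)/2$. This is a random probability distribution on $\{-1,1\}^D$ with mean $(y_i^a)_a$. Let $h^\sigma=\sum_a\sigma_ay^a/\sqrt D-y^\sigma$. Define random vectors with coordinates indexed by $\sigma$:
\[
\alpha_i=(\pi_i(\sigma))_\sigma,\qquad\beta_j=(y^\sigma_j/\sqrt D)_\sigma,\qquad\eta_j=(h_j^\sigma/\sqrt D)_\sigma .
\]
The identity for $X_{ij}$ follows from the formula for the mean. The three bounds hold because $\pi_i$ is a distribution and $|y_j^\sigma|\le1$. Finally,
\[
h^\sigma=\Bigl(\sum_a\frac{\sigma_af^a}{\sqrt D}-f^\sigma\Bigr)+\sum_a\frac{\sigma_a(y^a-f^a)}{\sqrt D}+(f^\sigma-y^\sigma)
\]
is negligible with constant $\sqrt{2t}+4\sqrt{Dt}+4\sqrt t\le10\sqrt{Dt}$. So each of the $2^D\le t$ coordinates of $\eta$ is $10\sqrt t$-negligible, and $\eta$ is $10t$-negligible.
\end{proof}

It follows that the large entries in any row of $X$ sit on a set with small $\theta$.

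\begin{lemma}\label{lem:cap}
In the setting of Lemma~\ref{lem:kernel}, let $S_v=\{j:|X_{vj}|\ge2/\sqrt D\}$ for $v\in V$. If $S_v\neq\emptyset$, then $\theta(G[S_v])\le100Dt^2$.
\end{lemma}
\begin{proof}
Let $B$ be optimal for $G[S_v]$, extended by zeros, and let $\theta'=\ip BJ$. For $j\in S_v$ write $1=g_j+g'_j$, where $g_j=\ip{\alpha_v}{\beta_j}/X_{vj}$ and $g'_j=\ip{\alpha_v}{\eta_j}/X_{vj}$. As $|g_j|\le1/2$, inequality~\eqref{eq:theta} gives $\|g\|_B\le\sqrt{\theta'}/2$. The matrix $B'$ with entries $b_{jk}/(X_{vj}X_{vk})$ on $S_v$ is admissible and has trace at most $D/4$. Thus $\|g'\|_B\le\|\eta\|_{B'}\le5t\sqrt D$. The triangle inequality now gives $\sqrt{\theta'}\le\sqrt{\theta'}/2+5t\sqrt D$.
\end{proof}

\subsection{Graphs of Given Degeneracy}

In this subsection $G$ is $d$-degenerate, $K\ge K(G)$, $\theta=\theta(G)$, and $B$ is optimal for $G$. We use Lemma~\ref{lem:kernel} with $D=\lceil16K^2\rceil$. As $K\ge1$, we have
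\begin{equation}\label{eq:t}
\max\{1600K^2,100D\}\le t\le2^{18K^2}.
\end{equation}
We estimate $\|B\|_1$ from both sides. The upper bound uses an orientation argument related to the vector solutions built for maximum cuts in degenerate graphs by Carlson \emph{et al.}~\cite{CKLMST}.

\begin{lemma}\label{lem:l1upper}
$\|B\|_1\le t^2\sqrt d$.
\end{lemma}
\begin{proof}
Write $b_{ij}=\ip{w_i}{w_j}$. Let $F$ be a set of edges, oriented with out-degrees at most $k$, in which every nonempty in-neighborhood $N^-(i)$ has $\theta(G[N^-(i)])\le\rho$. Put $s_i=\sum_{j\in N^-(i)}\sgn(b_{ij})w_j$. By~\eqref{eq:theta}, $\|s_i\|^2\le\rho\sum_{j\in N^-(i)}b_{jj}$, and so $\sum_i\|s_i\|^2\le k\rho$. Therefore
\begin{equation}\label{eq:orient}
\sum_{\{i,j\}\in F}|b_{ij}|=\sum_i\ip{w_i}{s_i}\le\sqrt{k\rho}.
\end{equation}

Orient the edges with $X_{ij}\ge1/(2K)$ with out-degrees at most $d$. Since $1/(2K)\ge2/\sqrt D$, we have $N^-(i)\subseteq S_i$. By Lemma~\ref{lem:cap}, inequality~\eqref{eq:orient} applies with $k=d$ and $\rho=t^3$. By Lemma~\ref{lem:kernel}(ii), it applies to the remaining edges with $k=t^3$ and $\rho=d+1\le2d$. Adding the diagonal, we get
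\[
\|B\|_1\le1+2\sqrt{dt^3}+2\sqrt{2dt^3}\le t^2\sqrt d.\qedhere
\]
\end{proof}

Since $\theta=\ip BJ\le\|B\|_1$, we already have $\theta\le2^{O(K^2)}\sqrt d$. To get below the square root, we show that there must be a lot of cancellation in the sum $\ip BJ$.

\begin{lemma}\label{lem:l1lower}
If $m\ge0$ is an integer with $\theta\ge t^{3m}$, then $\|B\|_1\ge2^{m-1}\theta$.
\end{lemma}
\begin{proof}
We may assume $m\ge1$. Each $B\circ X^{\circ\ell}$ is admissible with trace at most $1$, and $\theta/(2K)^m\ge t^2\ge256Kt$ by~\eqref{eq:t}. Applying Lemma~\ref{lem:kernel}(i) $m$ times yields
\[
\ip B{X^{\circ m}}\ge\theta/(2K)^m .
\]
Let $Y_{ij}=\ip{\alpha_i}{\beta_j}$, so that $|Y_{ij}|\le1/(4K)$. We have
\[
X^{\circ m}-Y^{\circ m}=\sum_{\ell=0}^{m-1}(X-Y)\circ X^{\circ\ell}\circ Y^{\circ(m-1-\ell)}.
\]
Fix $\ell$. Taking tensor products, we can write the entries of $X^{\circ\ell}\circ Y^{\circ(m-1-\ell)}$ as $\ip{p_i}{q_j}$ with $\|p_i\|\le1$ and $\|q_j\|\le t^{(m-1)/2}$. The $\ell$th summand then has entries $\ip{\alpha_i\otimes p_i}{\eta_j\otimes q_j}$. By~\eqref{eq:theta}, $\|\alpha\otimes p\|_B\le\sqrt\theta$. If $Q$ is the Gram matrix of $q$, then $\|\eta\otimes q\|_B=\|\eta\|_{B\circ Q}\le10t\cdot t^{(m-1)/2}$. Hence
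\[
|\ip B{X^{\circ m}-Y^{\circ m}}|\le10m\,t^{(m+1)/2}\sqrt\theta\le(10t)^m\sqrt\theta\le\frac{\theta}{2(2K)^m},
\]
where the last step uses $\sqrt\theta\ge t^{3m/2}\ge(40Kt)^m$. Consequently
\[
\frac{\theta}{2(2K)^m}\le\ip B{Y^{\circ m}}\le\frac{\|B\|_1}{(4K)^m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor\lg\theta/(3\lg t)\rfloor$. By~\eqref{eq:t}, $2^{m-1}\ge\theta^{1/(54K^2)}/4$. Lemmas~\ref{lem:l1upper} and~\ref{lem:l1lower} give
\[
\theta^{1+1/(54K^2)}\le4t^2\sqrt d\le2^{38K^2}\sqrt d .
\]
Solving for $\theta$, the exponent of $d$ becomes $\frac12-\frac1{2(54K^2+1)}\le\frac12-\frac1{110K^2}$.
\end{proof}

\subsection{Graphs of Given Order}

We now use Lemma~\ref{lem:cap} with a much larger $D$. We build positive semidefinite matrices whose Frobenius norm falls much faster than their trace. In dimension $n$ this can only last for a limited number of steps.

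\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $K=K(G)$, $\theta=\theta(G)$, and $L=\lg\theta$. Since $\theta\le n$, we may assume that $\theta$ exceeds any absolute constant. Apply Lemma~\ref{lem:kernel} with $D=\lfloor L/100\rfloor$. Then $t\le2\theta^{1/100}$, and $\theta(G[S_v])\le\theta^{1/10}$ for every nonempty $S_v$. Let $m$ be the least integer with $(2/\sqrt D)^m\le\theta^{-1/5}$, so that $m=O(L/\lg L)$. Put $Z=X^{\circ m}$.

Let $B$ be optimal for $G$ and put $\xi_i=\sqrt{b_{ii}}$. Let $H_{ij}=b_{ij}/(\xi_i\xi_j)$, with zero rows and columns where $\xi_i=0$. Then $H$ is admissible, its diagonal entries are at most $1$, and $\xi$ is a unit vector with $\xi^TH\xi=\theta$. By~\eqref{eq:theta}, $q^THq\le\theta\|q\|^2$ for all $q$, and $q^THq\le\theta^{1/10}\|q\|^2$ if $q$ is supported on some $S_v$. Let $P$ be the orthogonal projection onto the eigenspaces of $H$ with eigenvalue at least $\theta^{1/2}$. If $q$ is supported on $S_v$, then $\|Pq\|^2\le\theta^{-1/2}q^THq\le\theta^{-2/5}\|q\|^2$.

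Column $v$ of $Z$ is bounded in absolute value by $1$ on $S_v$ and by $\theta^{-1/5}$ elsewhere. Splitting each column into these two parts shows that, for every matrix $\Gamma$,
\begin{equation}\label{eq:frob}
\|P(\Gamma\circ Z)\|_F\le2\theta^{-1/5}\|\Gamma\|_F\le\theta^{-1/10}\|\Gamma\|_F .
\end{equation}
Define $\Gamma_0=\xi\xi^T$ and $\Gamma_{j+1}=P(\Gamma_j\circ Z)P$. These matrices are positive semidefinite with trace at most $1$. Let $k=\lfloor L/(2m\lg(4K))\rfloor$, so that $(4K)^{mk}\le\theta^{1/2}$. We claim that
\[
s_j:=\ip H{\Gamma_j}\ge\theta/(4K)^{mj}\qquad\text{for }0\le j\le k.
\]
This is clear for $j=0$. If it holds for some $j<k$, then $s_j\ge(4K)^m\theta^{1/2}$. As $2K\theta^{1/2}\ge256Kt$, Lemma~\ref{lem:kernel}(i) applies in turn to $H\circ\Gamma_j\circ X^{\circ\ell}$ for $\ell=0,\dots,m-1$. It gives $\ip H{\Gamma_j\circ Z}\ge s_j/(2K)^m\ge2\theta^{1/2}$. The eigenspaces discarded by $P$ contribute at most $\theta^{1/2}$ to this inner product. Hence $s_{j+1}\ge s_j/(2(2K)^m)\ge s_j/(4K)^m$, which proves the claim.

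The claim and~\eqref{eq:frob} now give
\[
\theta^{-1/2}\le s_k/\theta\le\tr\Gamma_k\le\sqrt n\,\|\Gamma_k\|_F\le\sqrt n\,\theta^{-k/10}.
\]
Since $L\le\lg n$, we obtain $L/(2m\lg(4K))\le k+1\le11(\lg n)/L$. Substituting $m=O(L/\lg L)$ finishes the proof.
\end{proof}

\subsection{Joins}

For joins we only need Lemma~\ref{lem:transfer}. As in the lower bound for cliques in~\cite{AMMN}, the reason is that a linear function bounded on the sphere has small coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:join}]
Let $\theta=\theta(G)$. Splitting the all-ones vector over the two copies and using~\eqref{eq:theta} gives $\theta(G\vee G)\le2\theta$. The upper bound follows from Theorem~\ref{thm:ammn}.

For the lower bound, let $K=K(G\vee G)$ and $D=\lfloor\log_{36}\theta\rfloor-1$. We may assume $D\ge1$. Let $B$ be optimal for $G$ and put $p=B\mathbf 1/\theta$. Then $\sum p_i=1$ and $\ip pq^2\le q^TBq/\theta$ for all $q$. Hence $|\ip py|\le1$ for $y\in[-1,1]^V$.

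Apply Lemma~\ref{lem:transfer} to $G\vee G$, using the standard basis of $\R^D$ together with a $\frac12$-net $U$ of the unit sphere. We can arrange that $t\le5^D+D\le6^D$. For $u=(u_1,\dots,u_D)\in U$, the vector $h^u=\sum_au_af^a-y^u$ is $6\sqrt t$-negligible. Let a subscript $(s)$ denote restriction to copy $s\in\{1,2\}$. Since $B$, placed on either copy, is admissible for $G\vee G$, we have $\E\ip p{h^u_{(s)}}^2\le36t/\theta$.

Let $F_s=(\ip p{f^a_{(s)}})_{a}\in\R^D$. Then
\[
\|F_s\|\le2\max_{u\in U}\ip{F_s}u\le2+2\Bigl(\sum_{u\in U}\ip p{h^u_{(s)}}^2\Bigr)^{1/2}.
\]
As $36t^2\le\theta$, this gives $\E\|F_s\|^2\le16$. Every pair of vertices from different copies is an edge, so $\E\ip{F_1}{F_2}=D/K$. Thus $K\ge D/16$.
\end{proof}

\section{Sparse Graphs Based on Signed Measures}

We turn to Theorem~\ref{thm:upper}. Vertices will carry vector labels, and an edge will be allowed only where the labels make it possible to round. To certify that $\theta$ is large, we take a signed mixture of noise operators and sample it. The total variation of the mixture determines the degree that the sample needs, so our main task is to keep it small.

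\subsection{Rounding}

Fix $0<c\le1/16$ and an integer $N\ge1$, and put $\gamma=1/(40\Delta)$. Suppose that each vertex $i$ is labeled by unit vectors $v_i^\ell,w_i^\ell$ for $\ell=1,\dots,N$. We call a pair $i,j$ \emph{good} if
\[
\Bigl|\frac1N\sum_\ell\ip{v_i^\ell}{v_j^\ell}-c\Bigr|\le\gamma
\qquad\text{and}\qquad
\bigl|\ip{w_i^\ell}{w_j^\ell}+\ip{v_i^\ell}{v_j^\ell}^3\bigr|\le\gamma\quad\text{for all }\ell.
\]
Note that a pair $i,i$ is never good. The next lemma is Krivine's rounding~\cite{Krivine}, with the labels $w$ supplying the negative terms of the sine series. Bri\"et, de Oliveira Filho, and Vallentin~\cite{BOV} used vector colorings for the same purpose.

\begin{lemma}\label{lem:round}
If $G$ has maximum degree at most $\Delta$ and all its edges are good, then $K(G)\le2/c$.
\end{lemma}
\begin{proof}
Let $A$ be an instance on $G$, let $(u_i)$ attain $\sdp(A)$, and let $b=\ln(1+\sqrt2)$. Choose $\ell$ uniformly at random and put
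\[
\phi_i=\bigoplus_{k\equiv1\ (4)}\sqrt{\frac{b^k}{k!}}\;u_i^{\otimes k}\otimes(v_i^\ell)^{\otimes k}
\ \oplus\bigoplus_{k\equiv3\ (4)}\sqrt{\frac{b^k}{k!}}\;u_i^{\otimes k}\otimes(v_i^\ell)^{\otimes(k-3)}\otimes w_i^\ell .
\]
These are unit vectors because $\sinh b=1$. On an edge, $\ip{\phi_i}{\phi_j}$ is within $\gamma$ of $\sin(b\ip{u_i}{u_j}\ip{v_i^\ell}{v_j^\ell})$. Both numbers lie in $[-0.8,0.8]$, where $\frac2\pi\arcsin$ has derivative below $1.1$.

Round the $\phi_i$ with a random hyperplane in their span. Given $\ell$, the resulting signs satisfy $\E\,x_ix_j=\frac2\pi\arcsin\ip{\phi_i}{\phi_j}$. Averaging over $\ell$, we find that $\E\,x_ix_j$ is within $2\gamma$ of $\frac{2bc}\pi\ip{u_i}{u_j}$ on every edge. Thus
\[
\opt(A)\ge\frac{2bc}\pi\,\sdp(A)-2\gamma\|A\|_1 .
\]
The matching argument of Hermelin \emph{et al.}~\cite[Section~3.1]{HKNP} shows that $\|A\|_1\le2\Delta\cdot\opt(A)$. Hence $\sdp(A)\le1.1\cdot\frac\pi{2bc}\,\opt(A)\le\frac2c\,\opt(A)$.
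\end{proof}

\subsection{A Signed Measure of Small Variation}

Put $W=e^{16cN}$ and $\delta=W2^{-N}$. For a multi-index $\kappa$ we write $s^\kappa=\prod_\ell s_\ell^{\kappa_\ell}$ and $|\kappa|=\sum_\ell\kappa_\ell$.

\begin{lemma}\label{lem:measure}
There is a finitely supported signed measure $\mu$ on $\{s\in[-\frac12,\frac12]^N:\sum_\ell s_\ell=cN\}$, with total mass $1$ and total variation at most $W$, such that
\[
\int s^\kappa\,d\mu\ge-\delta\ \text{ for all }\kappa,
\qquad
\Bigl|\int s^\kappa\,d\mu\Bigr|\le\delta\ \text{ whenever some }\kappa_\ell\ge2 .
\]
\end{lemma}
\begin{proof}
We first obtain the right moments at complex points, and then move to real points.

Let $e_N(x)=\sum_{k\le N}x^k/k!$, and define $z\in\mathbb C^N$ by $\prod_\ell(1+z_\ell x)=e_N(cNx)$. The zeros of $e_N$ were studied by Szeg\H{o}; we need only a crude bound. For $|x|\le N/4$,
\[
|e^x-e_N(x)|\le\frac{|x|^N}{N!}\sum_{j\ge1}4^{-j}\le\frac13\Bigl(\frac e4\Bigr)^N<e^{-N/4}\le|e^x| .
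\]
So $e_N$ has no zero there, and $|z_\ell|\le4c$ for all $\ell$. Moreover, $\log e_N(cNx)=cNx+O(x^{N+1})$. Hence the power sums $p_k=\sum_\ell z_\ell^k$ satisfy $p_1=cN$ and $p_2=\dots=p_N=0$.

For a polynomial $R$ in $N$ variables, let $\Lambda(R)$ be the average of $R$ over all permutations of the coordinates of $z$. Let $|\kappa|=k\le N$. If $s^\kappa$ is multilinear, then $\Lambda(s^\kappa)=(cN)^k/\bigl(k!\binom Nk\bigr)>0$. If some $\kappa_\ell\ge2$, then $\Lambda(s^\kappa)=0$. To see this, use inclusion--exclusion to write $\Lambda(s^\kappa)$ as a linear combination of products $\prod_Ip_{\kappa(I)}$, where $I$ runs over the blocks of a partition of the support of $\kappa$ and $\kappa(I)=\sum_{\ell\in I}\kappa_\ell$. Each product has a factor with $2\le\kappa(I)\le N$.

Now let $s(x)=\operatorname{Re}z+x\cdot\operatorname{Im}z/(16c)$. For $x\in[-1,1]$, the coordinates of $s(x)$ sum to $cN$ and are bounded in absolute value by $4c+\frac14\le\frac12$. Also $z=s(16c\,\mathrm i)$. We use Bernstein's growth inequality: a polynomial $Q$ of degree at most $N$ satisfies, for $y\ge0$,
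\[
|Q(\mathrm iy)|\le\bigl(y+\sqrt{1+y^2}\bigr)^N\max_{[-1,1]}|Q|\le e^{Ny}\max_{[-1,1]}|Q| .
\]
So the functional $Q\mapsto\operatorname{Re}Q(16c\,\mathrm i)$ has norm at most $W$ on real polynomials of degree at most $N$. The dual unit ball of this space is the convex hull of the point evaluations and their negatives. The functional is therefore given by a finitely supported signed measure on $[-1,1]$ of total variation at most $W$. Let $\mu$ be its image under $x\mapsto s(x)$, averaged over all permutations of the coordinates.

For $|\kappa|\le N$ we get $\int s^\kappa\,d\mu=\Lambda(s^\kappa)$. For $|\kappa|>N$ we get $|\int s^\kappa\,d\mu|\le W2^{-N}=\delta$.
\end{proof}

\subsection{Sampling the Graph}

Let $r$ be a large integer. Let $V$ consist of all tuples $(v^\ell,w^\ell)_{\ell\le N}$ of vectors in $\{\pm1/\sqrt r\}^r$, and let $n=|V|$. Each vertex is its own label. For $s\in[-1,1]^N$, let $T_s$ be the transition matrix of the following random step on $V$. Independently, negate each coordinate of $v^\ell$ with probability $(1-s_\ell)/2$, and each coordinate of $w^\ell$ with probability $(1+s_\ell^3)/2$. Put $M=\int T_s\,d\mu$.

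\begin{lemma}\label{lem:spectrum}
$\ip MJ=n$, and all eigenvalues of $M$ are at least $-\delta$.
\end{lemma}
\begin{proof}
Each $T_s$ is symmetric and stochastic, and $\mu$ has mass $1$. This gives the first claim. The products of coordinate signs form a common eigenbasis of the $T_s$. A product of $a_\ell$ signs of $v^\ell$ and $a'_\ell$ signs of $w^\ell$, over all $\ell$, has eigenvalue $\prod_\ell s_\ell^{a_\ell}(-s_\ell^3)^{a'_\ell}$. Apply the first inequality of Lemma~\ref{lem:measure} if all $a'_\ell$ vanish, and the second otherwise.
\end{proof}

\begin{lemma}\label{lem:sample}
For large enough $r$ there is a symmetric matrix $A$, with at most $12\cdot4^N$ nonzero entries in each row and all of them at good pairs, such that $|x^T(A-M)y|\le3\delta n$ for all $x,y\in\{-1,1\}^V$.
\end{lemma}
\begin{proof}
Let $k=4^N$, so that $\delta=W/\sqrt k$, and let $W_0\le W$ be the total variation of $\mu$. Draw $kn$ independent samples $(s,i,j)$, where $s$ has distribution $|\mu|/W_0$, the vertex $i$ is uniform, and $j$ is obtained from $i$ by a step of $T_s$. Each sample adds $\sgn(\mu(s))\cdot W_0/(2k)$ to the entries $(i,j)$ and $(j,i)$. The resulting matrix $A'$ has expectation $M$.

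For fixed $x,y$, the number $x^TA'y$ is a sum of $kn$ independent terms bounded by $W/k$ in absolute value. By Hoeffding's inequality, it deviates from its mean by more than $2\delta n$ with probability at most $2e^{-2n}$. The probability that this happens for some $x,y$ is at most $2(4/e^2)^n<1/4$, as $n\ge4$.

Discard a sample if its pair is not good, or if one of its endpoints occurs in at least $12k$ other samples. As $r\to\infty$, the inner products of the labels of $i$ and $j$ converge in probability to $s_\ell$ and $-s_\ell^3$. So for large $r$ the first event has probability at most $2^{-N}/8$. A given vertex occurs in at most $2k$ samples in expectation. By the Chernoff bound, the second event has probability at most $2\cdot2^{-12k}\le2^{-N}/8$.

By Markov's inequality, with probability at least $3/4$ we discard at most $2^{-N}kn$ samples. This changes each $x^TA'y$ by at most $2^{-N}Wn=\delta n$. Hence, with positive probability, the remaining samples give the required matrix $A$.
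\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\Delta<48$, a single edge will do. Otherwise let $c=2/K$ and $N=\lfloor\log_4(\Delta/12)\rfloor$. Then $12\cdot4^N\le\Delta\le48\cdot4^N$, and
\[
\frac1{7\delta}=\frac17\,(4^N)^{1/2-16c/\ln4}\ge\frac17\Bigl(\frac\Delta{48}\Bigr)^{1/2-24/K}\ge\frac1{49}\,\Delta^{1/2-24/K}.
\]
It suffices to achieve $\theta(G)\ge1/(7\delta)$. If $\delta\ge1/7$, a single edge again will do, so assume $\delta<1/7$.

Take $A$ from Lemma~\ref{lem:sample}, and let $G$ be the graph of its nonzero entries. Since $\ip AJ\ge(1-3\delta)n>0$, this graph has an edge. Its maximum degree is at most $\Delta$, and $K(G)\le K$ by Lemma~\ref{lem:round}.

Let $\Gamma$ be the Gram matrix of unit vectors with inner product $-1/(\theta(G)-1)$ on every edge. Grothendieck's inequality with Krivine's constant~\cite{Krivine} gives $|\ip C\Gamma|\le2\max_{x,y\in\{-1,1\}^V}x^TCy$ for every matrix $C$. Together with Lemma~\ref{lem:spectrum}, and since $A$ has zero diagonal, this yields
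\[
-\frac{\ip AJ}{\theta(G)-1}=\ip A\Gamma\ge\ip M\Gamma-6\delta n\ge-7\delta n .
\]
Thus $\theta(G)\ge1+(1-3\delta)/(7\delta)\ge1/(7\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For the first statement use Theorem~\ref{thm:upper} with $K=25/\eps$. For the other two let $K=K(G)$ and $d\ge2$. Theorem~\ref{thm:lower} gives $1/(110K^2)\le\eps+38K^2/\lg d$ in the second case, and $\eps\lg d\le38K^2$ in the third.
\end{proof}

\section{Conclusion}

For graphs of degeneracy or maximum degree $d$, the Lov\'asz number starts to force an unbounded integrality gap at exponent exactly $1/2$. We have not determined the exact rates on the two sides of this threshold. At $\theta\ge d^{1/2-\eps}$, with $\eps$ fixed and $d$ large, the least gap lies between $\Omega(\eps^{-1/2})$ and $O(\eps^{-1})$. At $\theta\ge d^{1/2+\eps}$ we prove a gap of order at least $\sqrt{\lg d}$, and it is open whether the upper bound $O(\lg d)$ is always tight there. Finally, we do not know whether an $n$-vertex graph with bounded gap can have $\theta=n^{\Omega(1/\lg\lg n)}$, which would match Theorem~\ref{thm:order}.

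\end{document}
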